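\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\p}{\bm{p}}
\newcommand{\kLQ}{\kappa_{\mathrm{LQ}}}

\begin{document}

\title{From Markov Kernels Back to Optimal Control: A Single Kernel of Killed Brownian Motion Determines a Bounded Killing Rate up to a Function of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov kernel of a linear diffusion with quadratic killing can be computed from a deterministic optimal control problem. We go in the opposite direction and recover the killing rate from the kernel over a single time horizon. Let the diffusion $\dd\x_t=\sqrt2\,\dd\bm{w}_t$ in $\R^n$, $n\ge1$, be killed at rate
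$$q(t,\x)=\tfrac12\x^\top\bm{Q}\x+r(t,\x),$$
where $\bm{Q}\succeq\bm0$ is constant and $r$ is real, bounded and measurable. We prove that the kernel from time $0$ to time $T$ determines $\bm{Q}$, and determines $r$ up to a function of time alone. No decay, smallness or smoothness of $r$ is assumed. The closest earlier result needs $n\ge2$ and super-exponential decay. It suffices to know the kernel up to Sinkhorn scalings. Hence the endpoint coupling of one Schr\"odinger bridge with positive marginal densities identifies a state cost in this class.

Uniqueness fails for rates of linear growth. When the noise is nondegenerate and the time-varying linear quadratic data are multiples of the identity, we describe the ambiguity completely. For known linear quadratic data that are controllable on every time interval, with a $C^1$ input matrix and $n\ge2$, we recover every continuous compactly supported $r$.

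The main proof compares two models at an intermediate time through the spectral decomposition of their common kernel. The comparison is unchanged by shifts along optimal trajectories, and Liouville's theorem then forces the models to agree.
\end{abstract}

\begin{IEEEkeywords}
Markov kernel, Schr\"odinger bridge, inverse optimal control, initial-to-final inverse problem, logarithmic convexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Suppose that the It\^o diffusion
\begin{align}
\dd\x_t=\bm{A}_t\x_t\,\dd t+\sqrt2\,\bm{B}_t\,\dd\bm{w}_t,\qquad \x_t\in\R^n,\quad 0\le t\le T,
\label{SDE}
\end{align}
loses probability mass at rate $q(t,\x)$, where a negative rate means creation of mass. Its \emph{Markov kernel} $\kappa(s,\x,t,\y)$, $s<t$, is the density at $(t,\y)$ of the mass released at $(s,\x)$.

In the linear quadratic (LQ) case, the pair $(\bm{A}_t,\bm{B}_t)$ is controllable and $q=\frac12\x^\top\bm{Q}_t\x$ with $\bm{Q}_t\succeq\bm0$. Extending \cite{TWH}, Teter, Wang, Shivakumar and Halder \cite{TWSH} express the kernel in this case as
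\begin{align}
\kLQ(s,\x,t,\y)=c(t,s)\exp\left(-\tfrac12\dist_{ts}^2(\x,\y)\right),
\label{kLQ}
\end{align}
where the exponent is the value of a deterministic optimal control problem (OCP):
\begin{align}
\tfrac12\dist_{ts}^2(\x,\y)=\min_{\bm u}\left\{\int_s^t\!\left(\tfrac12|\bm u_\tau|^2+\tfrac12\z_\tau^\top\bm{Q}_\tau\z_\tau\right)\dd\tau\ :\ \dot\z_\tau=\bm{A}_\tau\z_\tau+\sqrt2\,\bm{B}_\tau\bm u_\tau,\ \z_s=\x,\ \z_t=\y\right\}.
\label{OCP}
\end{align}

The control interest in $\kappa$ comes from the \emph{Schr\"odinger bridge problem} (SBP) with state cost $q$:
\begin{align}
\inf_{\bm u}\ \E\int_0^T\!\left(\tfrac12|\bm u_t|^2+q(t,\x_t)\right)\dd t\quad\text{subject to}\quad
\dd\x_t=\bm{A}_t\x_t\,\dd t+\sqrt2\,\bm{B}_t(\bm u_t\,\dd t+\dd\bm{w}_t),\quad \x_0\sim\rho_0,\quad\x_T\sim\rho_1 .
\label{SBP}
\end{align}
One solves \eqref{SBP} by finding finite nonnegative scalings $\widehat\varphi_0,\varphi_1$ such that
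\begin{align}
\pi(\x,\y)=\widehat\varphi_0(\x)\,\kappa(0,\x,T,\y)\,\varphi_1(\y)
\label{coupling}
\end{align}
has marginal densities $\rho_0,\rho_1$; see \cite{CGP,Leonard}. We call $\pi$ the \emph{endpoint coupling}. It is the joint density of $(\x_0,\x_T)$ under the optimal control.

Now suppose that we observe only where the members of an optimally steered population start and where they end. Can we tell which state cost acted on them in between? For quadratic costs we cannot, because \eqref{kLQ} compresses the whole trajectory $t\mapsto\bm{Q}_t$ into finitely many numbers. We show that for Brownian motion, bounded costs behave in the opposite way. The coupling \eqref{coupling} retains all of their spatial variation, at almost every time.

\subsubsection*{Contributions}
\begin{itemize}
\item Our main result, Theorem \ref{thm:main}, concerns $(\bm{A}_t,\bm{B}_t)=(\bm0,\bm I)$ and $q=\frac12\x^\top\bm{Q}\x+r$, with constant $\bm{Q}\succeq\bm0$ and real bounded measurable $r$. In every dimension, one coupling with positive marginal densities determines $\bm{Q}$, and determines $r$ up to a function of time. As a consequence, the joint law of two snapshots determines a time-dependent gradient drift whose potential has bounded derivatives (Corollary \ref{cor:drift}).

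\item The proof introduces a method that needs no decay at infinity. We show that agreement of two models at times $0$ and $T$ bounds one solution by the other at each intermediate time. The constant depends on the rates only through their supremum norms. It therefore survives shifts along the minimizers of \eqref{OCP}, and this makes the map between the two solutions local.

\item Two further results treat time-varying LQ data. Theorem \ref{thm:iso} lists all indistinguishable models when $\bm{A}_t,\bm{B}_t,\bm{Q}_t$ are multiples of $\bm I$, the noise is nondegenerate and $r$ is bounded. Theorem \ref{thm:LTV} allows degenerate noise. It assumes known LQ data, $n\ge2$, and a continuous compactly supported $r$.
\end{itemize}

\subsubsection*{Related works}
Caro and Ruiz \cite{CaroRuiz} posed the problem of recovering a time-dependent potential from the initial-to-final map of the Schr\"odinger equation. The closest work to ours is that of Alberola, Aroua and Caro \cite{AAC}, who prove uniqueness for the heat equation when $n\ge2$ and the potentials decay super-exponentially. For real bounded potentials, Theorem \ref{thm:main} removes both restrictions and uses less data; see Table \ref{table}. Inverse optimal transport \cite{StuartWolfram} also starts from a coupling, but it seeks a static cost between endpoints rather than the running cost behind it.

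Several ingredients are classical. Lemma \ref{lem:convex} combines backward uniqueness \cite{LionsMalgrange} with the logarithmic convexity of Agmon and Nirenberg \cite{AgmonNirenberg}. We use the latter in the form given by Escauriaza, Kenig, Ponce and Vega \cite{EKPV}, who couple it with exponential weights to prove uncertainty principles. Comparing two equations and finishing with Liouville's theorem is the pattern of proofs of the Borg--Marchenko theorem, e.g., \cite{Bennewitz}. The change of variables in Theorem \ref{thm:iso} is of the type found by Niederer \cite{Niederer}. Theorem \ref{thm:LTV} adapts the high-velocity limit of Enss and Weder \cite{EnssWeder}. To our knowledge, Proposition \ref{prop:compare} and its use to prove locality are new.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Ref. & $(\bm{A}_t,\bm{B}_t)$ & $\bm{Q}_t$ & $r$ & $n$ & Data\\
\hline\hline
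\cite{AAC} & $(\bm0,\bm I)$ & $\bm0$ & super-exponential decay & $\ge2$ & kernel\\
\hline
Theorem \ref{thm:main} & $(\bm0,\bm I)$ & constant, unknown & bounded measurable & $\ge1$ & one coupling\\
\hline
Theorem \ref{thm:iso} & multiples of $\bm I$, unknown & multiple of $\bm I$, unknown & bounded measurable & $\ge1$ & one coupling\\
\hline
Theorem \ref{thm:LTV} & controllable on all intervals, known & known & continuous, compact support & $\ge2$ & one coupling\\
\hline
\end{tabular}
\caption{Results on recovering a time-dependent killing rate from one time horizon.}
\label{table}
\end{table}

\subsubsection*{Organization}
Sec. \ref{sec:couplings} identifies what a coupling says about a kernel. Sec. \ref{sec:symm} derives the symmetries that come from the OCP. Sec. \ref{sec:main} contains the comparison estimate, the main theorem and its consequences. Sec. \ref{sec:concl} states what remains open. The longer proofs are in the Appendix.

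\section{Markov Kernels and Endpoint Couplings}\label{sec:couplings}

Throughout, $\bm{A}_t,\bm{B}_t$ and $\bm{Q}_t\succeq\bm0$ are continuous, and $(\bm{A}_t,\bm{B}_t)$ is controllable on every subinterval of $[0,T]$. The minimizers of \eqref{OCP} are exactly the state components $\z$ of the solutions of
\begin{align}
\dot\z=\bm{A}\z+2\bm{B}\bm{B}^\top\p,\qquad \dot\p=-\bm{A}^\top\p+\bm{Q}\z .
\label{PMP}
\end{align}
We call them \emph{extremals}. They form a vector space, and
\begin{align}
\text{if }(\z,\p)\text{ is a nonzero solution of \eqref{PMP}, then }\z\text{ vanishes at most once.}
\label{onezero}
\end{align}
Indeed, $\frac{\dd}{\dd t}(\p^\top\z)=2|\bm{B}^\top\p|^2+\z^\top\bm{Q}\z$. Between two zeros of $\z$ we would have $\bm{B}^\top\p=\bm0$, hence $\z=\bm0$, and hence $\p=\bm0$ by controllability.

Let $q=\frac12\x^\top\bm{Q}_t\x+r$ with $r$ bounded. Weight the law of \eqref{SDE} by the quadratic part of the killing, and condition on $\x_s=\x$, $\x_t=\y$. The result is a Gaussian process $\z^{\x\y}+\bm\beta$, where $\z^{\x\y}$ is the minimizer in \eqref{OCP}. The process $\bm\beta$ is centered and continuous, and its law does not depend on $\x,\y$. The Feynman--Kac formula thus reads
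\begin{align}
\kappa(s,\x,t,\y)=\kLQ(s,\x,t,\y)\;\E\exp\left(-\int_s^t r\left(\tau,\z_\tau^{\x\y}+\bm\beta_\tau\right)\dd\tau\right).
\label{FK}
\end{align}
We always use this version of the kernel.

Call two kernels $\kappa_1,\kappa_2$ \emph{equivalent} if there are measurable $a,b:\R^n\to(0,\infty)$ such that
\begin{align}
a(\x)\,\kappa_2(0,\x,T,\y)=\kappa_1(0,\x,T,\y)\,b(\y)\quad\text{for a.e. }(\x,\y).
\label{equiv}
\end{align}
Only the horizon $[0,T]$ enters this definition. If $\rho_0,\rho_1$ are positive a.e., then so are the scalings in \eqref{coupling}. Hence two kernels that produce the same coupling for one such pair of marginals are equivalent. Conversely, equivalent kernels produce the same couplings for all marginals.

Put $R(\x,\y):=\kappa_1(0,\x,T,\y)/\kappa_2(0,\x,T,\y)$. Then \eqref{equiv} says that $R=a/b$, so that
\begin{align}
R(\x,\y)R(\x',\y')=R(\x,\y')R(\x',\y)\quad\text{a.e.}
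\label{cross}
\end{align}
In particular, the equivalence class of \eqref{kLQ} retains only the $n\times n$ matrix that couples $\x$ to $\y$ in $\dist_{T0}^2$.

\section{Symmetries from Optimal Control}\label{sec:symm}

Take $(\bm{A}_t,\bm{B}_t)=(\bm0,\bm I)$ and a constant $\bm{Q}$. The running cost in \eqref{OCP} is then $\frac14|\dot\z|^2+\frac12\z^\top\bm{Q}\z$, and the extremals solve $\ddot\z=2\bm{Q}\z$. Given an extremal $\z$, set
$$r^{\z}(s,\x):=r(s,\x+\z_s),\qquad \theta_s(\x):=\tfrac12\dot\z_s\cdot\x+\tfrac14\dot\z_s\cdot\z_s .$$
Let $\kappa^{\z}$ be the kernel with the same $\bm{Q}$ and with $r^{\z}$ in place of $r$.

\begin{proposition}[Shift along an extremal]\label{prop:shift}
For $0<s\le T$,
\begin{align}
e^{\theta_0(\x)}\,\kappa^{\z}(0,\x,s,\y)=\kappa(0,\x+\z_0,s,\y+\z_s)\,e^{\theta_s(\y)} .
\label{shift}
\end{align}
\end{proposition}
\begin{proof}
The minimizer from $\x+\z_0$ to $\y+\z_s$ is $\z^{\x\y}+\z$. So the two kernels in \eqref{shift} have the same expectation factor in \eqref{FK}. Expanding the cost of this minimizer and integrating by parts gives
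$$\tfrac12\dist_{s0}^2(\x+\z_0,\y+\z_s)=\tfrac12\dist_{s0}^2(\x,\y)+\theta_s(\y)-\theta_0(\x).$$
Now apply \eqref{kLQ}.
\end{proof}

Three features of this symmetry will be used. It does not change the supremum norm of $r$. It preserves \eqref{equiv}, with $a,b$ replaced by translates. Finally, given a time $t$ and $\bm\xi\in\R^n$, the extremal with
\begin{align}
\z_t=\bm0,\qquad\dot\z_t=2\bm\xi
\label{choice}
\end{align}
acts on solutions at time $t$ simply as multiplication by $e^{\bm\xi\cdot\y}$.

\section{Killing Rate from the Kernel}\label{sec:main}

We compare two models with rates $q_i=\frac12\x^\top\bm{Q}_i\x+r_i$ and kernels $\kappa_i$, $i=1,2$. Until Sec. \ref{subsec:LTV}, we assume the following.

\noindent\textbf{A1.} $(\bm{A}_t,\bm{B}_t)=(\bm0,\bm I)$, and the matrices $\bm{Q}_1,\bm{Q}_2\succeq\bm0$ are constant.

\noindent\textbf{A2.} The functions $r_1,r_2:[0,T]\times\R^n\to\R$ are bounded and Borel measurable.

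\subsection{Comparing solutions at an intermediate time}

In this subsection, $\bm{Q}_1=\bm{Q}_2=\bm{Q}$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of real $L^2(\R^n)$, and $L^2_c$ for its compactly supported elements. The operator
$$\cH:=-\Delta+\tfrac12\x^\top\bm{Q}\x$$
is self-adjoint and nonnegative. Its form domain $\cV$, with norm $\|\phi\|_{\cV}:=\|(1+\cH)^{1/2}\phi\|$, contains $C_c^\infty$ as a dense subspace. The operators
$$U_i(t,s)g(\y):=\int_{\R^n}\kappa_i(s,\x,t,\y)g(\x)\,\dd\x$$
are the solution operators of $\dot v+\cH v+r_iv=0$. The solutions are \emph{regular}, by which we mean that they belong to $C([0,T];L^2)$, and to $W^{1,2}(\varepsilon,T;L^2)\cap L^2(\varepsilon,T;D(\cH))$ for each $\varepsilon>0$.

The following lemma is known \cite{LionsMalgrange,AgmonNirenberg,EKPV}. Since the dependence of the constant is essential for us, Appendix \ref{app:convex} includes the proof.

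\begin{lemma}\label{lem:convex}
Let $v$ be regular, with $\|\dot v+\cH v\|^2\le M^2\|v\|^2+L^2\|\cH^{1/2}v\|^2$ at almost every time.
\begin{enumerate}
\item[(a)] If $v(T)=0$, then $v\equiv0$.
\item[(b)] If $L=0$, then $\|v(t)\|\le C_0\|v(0)\|^{1-t/T}\|v(T)\|^{t/T}$ for $0<t<T$, where $C_0:=\exp(2MT+M^2T^2/2)$.
\end{enumerate}
\end{lemma}

If the kernels are equivalent, each solution $v_1=U_1(\cdot,0)g$ of the first model has a partner $v_2=U_2(\cdot,0)(ag)$, with $v_2(0)=av_1(0)$ and $v_2(T)=bv_1(T)$. Passing from $v_1(t)$ to $v_2(t)$ requires solving a heat equation backward, so one would not expect this map to be continuous. Nevertheless, it loses at most three derivatives (proof in Appendix \ref{app:compare}).

\begin{proposition}[Intermediate comparison]\label{prop:compare}
Let $0\le r_1,r_2\le M$, and let \eqref{equiv} hold with $a,b\le M'$. For each $t\in(0,T)$ there is a constant $C$, depending only on $M,M',T,t$, such that
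\begin{align}
\left|\langle U_2(t,0)(ag),\psi\rangle\right|\le C\,\|U_1(t,0)g\|_{\cV}\,\|(1+\cH)\psi\|\qquad\text{for all }g\in L^2,\ \psi\in D(\cH).
\label{compare}
\end{align}
\end{proposition}

The idea is to split $g$ into pieces on which $U_1(T,0)$ has nearly constant singular values. By Lemma \ref{lem:convex}, each piece decays at a nearly constant exponential rate throughout $[0,T]$. The endpoint data fix that rate, so it is shared by the two models.

\subsection{Getting the killing rate}

We also need to know that the states $v_1(t)$ are plentiful, even in exponentially weighted norms (proof in Appendix \ref{app:dense}).

\begin{proposition}[Approximation]\label{prop:dense}
Let $t\in(0,T)$, $\lambda\ge0$ and $\Lambda(\x):=\lambda\sqrt{1+|\x|^2}$. Then $\{e^{\Lambda}U_1(t,0)g: g\in L_c^2\}$ is a dense subspace of $\cV$.
\end{proposition}

By Propositions \ref{prop:compare} and \ref{prop:dense}, the map $v_1(t)\mapsto v_2(t)$ extends to an operator $K$ on $\cV$. By Proposition \ref{prop:shift}, the conjugates $e^{\bm\xi\cdot\x}Ke^{-\bm\xi\cdot\x}$ obey one bound for all $\bm\xi\in\R^n$. Only a multiplication operator can do this, and that leads to the main result (proof in Appendix \ref{app:main}).

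\begin{theorem}[One kernel determines the killing rate]\label{thm:main}
Let $n\ge1$, $T>0$, and assume \textbf{A1}--\textbf{A2}. The kernels $\kappa_1,\kappa_2$ are equivalent if and only if $\bm{Q}_1=\bm{Q}_2$ and
$$r_2(t,\x)=r_1(t,\x)+\gamma(t)\quad\text{for a.e. }(t,\x)$$
for some $\gamma\in L^\infty(0,T)$. In that case, $\kappa_2(0,\cdot,T,\cdot)=e^{-\int_0^T\gamma}\,\kappa_1(0,\cdot,T,\cdot)$.
\end{theorem}

Adding $\gamma(t)$ only changes the objective in \eqref{SBP} by a constant. So, under \textbf{A1}--\textbf{A2}, the endpoint coupling of a single bridge with positive marginal densities determines the control problem that produced it.

\begin{remark}
For $n=1$, the data $\kappa(0,\cdot,T,\cdot)$ and the unknown $r$ are both functions of two variables. The theorem therefore does not rely on the problem being overdetermined, as it is for $n\ge2$.
\end{remark}

\subsection{Using the theorem for identification}

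The next two corollaries are proved in Appendix \ref{app:cor}. The first concerns diffusions without killing.

\begin{corollary}[Two snapshots determine a gradient drift]\label{cor:drift}
For $i=1,2$, let $\Phi_i\in C^{1,2}([0,T]\times\R^n)$ have bounded $\partial_t\Phi_i$, $\nabla\Phi_i$ and $\nabla^2\Phi_i$. Start the diffusions $\dd\x_t=\nabla\Phi_i(t,\x_t)\,\dd t+\sqrt2\,\dd\bm{w}_t$ from a positive density. If they give the same joint law to $(\x_0,\x_T)$, then $\nabla\Phi_1=\nabla\Phi_2$ on $[0,T]\times\R^n$.
\end{corollary}

Because Theorem \ref{thm:main} imposes no decay, it applies to a weak-$*$ compact class of rates. This makes the recovery stable under approximate data on a bounded window, whatever the rates do far away.

\begin{corollary}[Stability from local data]\label{cor:stab}
Fix $\bm{Q}_1=\bm{Q}_2$, $M>0$ and $\varepsilon>0$. Let $\chi\in L^1((0,T)\times\R^n)$ satisfy $\int\chi(t,\x)\,\dd\x=0$ for a.e. $t$. There is $\delta>0$ with the following property. If $|r_1|,|r_2|\le M$, and some positive functions $a,b$ satisfy
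$$\left|\log\frac{R(\x,\y)\,b(\y)}{a(\x)}\right|\le\delta\quad\text{whenever }|\x|,|\y|\le1/\delta,$$
then $\left|\iint(r_1-r_2)\chi\,\dd\x\,\dd t\right|\le\varepsilon$.
\end{corollary}

\subsection{Time-varying LQ data}\label{subsec:LTV}

We now drop \textbf{A1}. Call a model \emph{isotropic} if
$$\bm{A}_t=\alpha_t\bm I,\qquad\bm{B}_t=\sigma_t\bm I,\qquad q(t,\x)=\tfrac12\omega_t|\x|^2+\bm\ell_t\cdot\x+r(t,\x),$$
where $\alpha_t$, $\sigma_t>0$, $\omega_t\ge0$ and $\bm\ell_t$ are continuous, and $r$ is real, bounded and measurable. For $n=1$, this covers all LQ data with nondegenerate noise.

Let $m_t$ be the scalar extremal for $(\alpha_t,\sigma_t,\omega_t)$ with $m_0=m_T=1$. Let $\bm d_t$ be the state component of the solution of \eqref{PMP}, with $\bm\ell_t$ added to the right side of the costate equation, such that $\bm d_0=\bm d_T=\bm0$. Both exist and are unique by \eqref{onezero}. Moreover $m_t>0$, since a zero of $m$ would be a sign change and would force a second zero. Define the \emph{normal form} $(T^\flat,r^\flat)$ of the model by
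\begin{align}
\tau(t):=\int_0^t\frac{\sigma_s^2}{m_s^2}\,\dd s,\qquad T^\flat:=\tau(T),\qquad r^\flat(\tau(t),\x):=\frac{m_t^2}{\sigma_t^2}\,r(t,\bm d_t+m_t\x).
\label{normal}
\end{align}

\begin{theorem}[All ambiguities of isotropic models]\label{thm:iso}
Two isotropic models on $\R^n$, $n\ge1$, have equivalent kernels if and only if $T_1^\flat=T_2^\flat$ and $r_1^\flat-r_2^\flat$ is a.e. equal to a function of time alone.
\end{theorem}

The proof is in Appendix \ref{app:iso}. Thus unknown isotropic LQ data can shift, dilate and re-time the bounded part of the cost, but they can hide nothing else about it.

\begin{example}[Linear growth destroys uniqueness]\label{ex:linear}
Let $(\bm{A}_t,\bm{B}_t)=(\bm0,\bm I)$, let $r$ be bounded, and let $\bm d$ be any $C^2$ path with $\bm d_0=\bm d_T=\bm0$. The rates
$$r(t,\x)\qquad\text{and}\qquad r(t,\x-\bm d_t)+\tfrac12\ddot{\bm d}_t\cdot\x$$
have the same normal form, and hence equivalent kernels. So boundedness in \textbf{A2} cannot be weakened to linear growth.
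\end{example}

For general LQ data, including degenerate noise, we obtain uniqueness under a support condition. The argument is independent of Theorem \ref{thm:main} (proof in Appendix \ref{app:LTV}).

\begin{theorem}[General LQ data, compactly supported $r$]\label{thm:LTV}
Let $n\ge2$. Consider two models with the same $(\bm{A}_t,\bm{B}_t,\bm{Q}_t)$ as in Sec. \ref{sec:couplings}, with $\bm{B}_t$ of class $C^1$. Let $r_1,r_2$ be real, continuous and compactly supported in $[0,T]\times\R^n$. If the kernels are equivalent, then $r_1=r_2$.
\end{theorem}

\section{Concluding Remarks}\label{sec:concl}

In \cite{TWSH}, the deterministic OCP is used to construct a Markov kernel. Here its minimizers serve as symmetries that let us invert the construction. For Brownian motion whose killing rate is a constant convex quadratic plus a bounded function, one kernel, or one Schr\"odinger bridge coupling with positive marginals, determines the rate up to a function of time.

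Three questions remain open. First, we do not know what happens for growth rates between the bounded case of Theorem \ref{thm:main} and the linear case of Example \ref{ex:linear}. Second, we have not removed the support condition in Theorem \ref{thm:LTV}. Our proof of Proposition \ref{prop:compare} needs the exact exponent $t/T$ in Lemma \ref{lem:convex}(b), which we do not have for general LQ data. Third, Corollary \ref{cor:stab} gives no explicit modulus of continuity.

\appendices

\section{Proof of Lemma \ref{lem:convex}}\label{app:convex}

Put $f:=\dot v+\cH v$. At positive times with $v\ne0$, define $N:=\|\cH^{1/2}v\|^2/\|v\|^2$, which is locally absolutely continuous there. Since $(\cH-N)v\perp v$,
\begin{align}
\frac{\dd}{\dd s}\log\|v\|=-N+\frac{\langle f,v\rangle}{\|v\|^2},\qquad
\dot N=\frac{2\langle(\cH-N)v,f\rangle-2\|(\cH-N)v\|^2}{\|v\|^2}\le\frac{\|f\|^2}{2\|v\|^2}\le\frac{M^2+L^2N}{2}.
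\label{freq}
\end{align}
Suppose that $v(s_1)\ne0$ for some $s_1>0$. By Gr\"onwall's inequality, $N$ stays bounded to the right of $s_1$ for as long as $v\ne0$. Then $\log\|v\|$ stays bounded below, so $v\ne0$ on $[s_1,T]$. This proves (a).

Now let $L=0$. If $v(0)=0$, then $v\equiv0$, because $\frac{\dd}{\dd s}\|v\|^2\le2M\|v\|^2$. Otherwise $v$ never vanishes. Set
$$\epsilon(s):=\frac{M^2s^2}{4}-\int_0^s\frac{\langle f,v\rangle}{\|v\|^2}\,\dd\tau .$$
By \eqref{freq}, the function $\log\|v\|+\epsilon$ has the nondecreasing derivative $-N+M^2s/2$, so it is convex. Since $|\epsilon|\le MT+M^2T^2/4$, part (b) follows.\qed

\section{Proof of Proposition \ref{prop:compare}}\label{app:compare}

In this proof, $C$ denotes constants that depend only on $M,M',T,t$.

\noindent\textbf{Step 1: A rapidly decaying solution has small low-frequency part.}
Let $v$ solve $\dot v+\cH v+rv=0$ with $|r|\le M$. Suppose that $\|v(0)\|\le D$ and $\|v(T)\|\le De^{-jT}$ for an integer $j\ge0$. We claim that for $s\in\{t,T-t\}$ and $\nu\in\{\frac12,1\}$,
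\begin{align}
\|(1+\cH)^{-\nu}v(s)\|\le C\,D\,e^{-js}(1+j)^{-\nu}.
\label{lowfreq}
\end{align}
Put $w(\tau):=e^{j\tau}v(\tau)$. Lemma \ref{lem:convex}(b) gives $\|w(\tau)\|\le C_0D$ on $[0,T]$, which settles the case $j=0$.

For $j\ge1$, let $\Pi$ be the spectral projection of $\cH$ onto $[0,j/2]$. Integrating $\dot w=(j-\cH)w-rw$ backward from $T$ gives
$$\Pi w(s)=e^{-(T-s)(j-\cH)}\Pi w(T)+\int_s^Te^{-(\tau-s)(j-\cH)}\Pi\big(r(\tau)w(\tau)\big)\,\dd\tau .$$
On the range of $\Pi$ we have $j-\cH\ge j/2$. Since $s<T$,
$$\|\Pi w(s)\|\le C_0D\left(e^{-j(T-s)/2}+2M/j\right)\le CD/(1+j).$$
Also, $\|(1+\cH)^{-\nu}(1-\Pi)w(s)\|\le(1+j/2)^{-\nu}C_0D$. Adding these two bounds proves \eqref{lowfreq}.

\noindent\textbf{Step 2: Decomposing the initial datum.}
Let $U:=U_1(T,0)$. It is a contraction because $r_1\ge0$, and it is injective by Lemma \ref{lem:convex}(a). Let $g_j$ be the projection of $g$ onto the spectral subspace of $(U^*U)^{1/2}$ for the interval $(e^{-(j+1)T},e^{-jT}]$. Then $g=\sum_{j\ge0}g_j$ in $L^2$, and
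\begin{align}
e^{-(j+1)T}\|g_j\|\le\|Ug_j\|\le e^{-jT}\|g_j\|,\qquad\|U^*Ug_j\|\le e^{-2jT}\|g_j\|,\qquad\langle Ug,Ug_j\rangle=\|Ug_j\|^2 .
\label{bands}
\end{align}

\noindent\textbf{Step 3: Upper bound in the second model.}
By \eqref{equiv}, the solution $U_2(\cdot,0)(ag_j)$ starts at $ag_j$ and ends at $bUg_j$. So Step 1 applies with $D=M'\|g_j\|$, $s=t$ and $\nu=1$, and gives
\begin{align}
|\langle U_2(t,0)(ag_j),\psi\rangle|\le C\,(1+j)^{-1}e^{-jt}\|g_j\|\,\|(1+\cH)\psi\| .
\label{upper}
\end{align}

\noindent\textbf{Step 4: Lower bound in the first model.}
The function $v(s):=U_1(T,T-s)^*Ug_j$ solves $\dot v+\cH v+r_1(T-s)v=0$. It starts at $Ug_j$ and ends at $U^*Ug_j$. By \eqref{bands}, Step 1 applies with $D=e^{-jT}\|g_j\|$, $s=T-t$ and $\nu=\frac12$. Therefore
$$e^{-2(j+1)T}\|g_j\|^2\le\langle Ug,Ug_j\rangle=\langle U_1(t,0)g,v(T-t)\rangle\le C\,(1+j)^{-1/2}e^{-j(2T-t)}\|g_j\|\,\|U_1(t,0)g\|_{\cV},$$
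that is,
\begin{align}
e^{-jt}\|g_j\|\le C\,(1+j)^{-1/2}\|U_1(t,0)g\|_{\cV}.
\label{lower}
\end{align}
Insert \eqref{lower} into \eqref{upper} and sum over $j$. Since $\sum_j(1+j)^{-3/2}<\infty$, we obtain \eqref{compare}.\qed

\section{Proof of Proposition \ref{prop:dense}}\label{app:dense}

Conjugation gives $e^\Lambda(\cH+r_1(s))e^{-\Lambda}=\cH+P(s)$, where
$$P(s):=2\nabla\Lambda\cdot\nabla+\Delta\Lambda-|\nabla\Lambda|^2+r_1(s).$$
Both $P(s)$ and its formal adjoint $P(s)^*$ are first order operators with uniformly bounded coefficients. Hence they are uniformly bounded from $\cV$ to $L^2$.

Since $\|e^{-s\cH}\|_{L^2\to\cV}\le Cs^{-1/2}$ for $0<s\le T$, the Duhamel equation for $\dot w+\cH w+P(s)w=0$ can be solved by iteration. Its solution operators $W(t,s)$ are bounded on $L^2$, and from $L^2$ to $\cV$ when $s<t$. For $\phi\in\cV$, the Duhamel integral is $O(\sqrt{t-s})$ in $\cV$, so $W(t,s)\phi\to\phi$ in $\cV$ as $s\uparrow t$. The solutions are regular, by maximal $L^2$ regularity for the self-adjoint operator $\cH$.

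If $w$ is such a solution, then $e^{-\Lambda}w$ is a regular solution of the original equation. By uniqueness,
$$e^\Lambda U_1(t,0)g=W(t,0)(e^\Lambda g)\qquad\text{for }g\in L^2_c .$$
It thus suffices to show that $W(t,0)L_c^2$ is dense in $\cV$.

The adjoint $W(s,0)^*$ is the solution operator over $[0,s]$ of $\dot w(\tau)+\cH w(\tau)+P(s-\tau)^*w(\tau)=0$. It is injective by Lemma \ref{lem:convex}(a). Hence $W(s,0)L^2_c$ is dense in $L^2$ for every $s\in(0,t)$. Given $\phi\in\cV$, first choose $s<t$ such that $W(t,s)\phi$ is close to $\phi$ in $\cV$. Then choose $g\in L^2_c$ with $W(s,0)g$ so close to $\phi$ in $L^2$ that $W(t,0)g$ is close to $W(t,s)\phi$ in $\cV$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The ``if'' part and the last assertion follow from \eqref{FK}. For the converse, assume \eqref{equiv}. Adding one constant to both rates, we may assume that $0\le r_1,r_2\le M$.

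\noindent\textbf{Step 1: Identifying $\bm{Q}$ and bounding the scalings.}
Solving \eqref{OCP} shows that the term of $\log\kLQ(0,\x,T,\y)$ that couples $\x$ and $\y$ is $\x^\top\Gamma(\bm{Q})\y$, where
$$\Gamma(\mu):=\frac{\sqrt{2\mu}}{2\sinh(T\sqrt{2\mu})},\qquad\Gamma(0):=\frac1{2T}.$$
The expectation in \eqref{FK} lies in $[e^{-MT},1]$. So \eqref{cross} implies that $(\x-\x')^\top(\Gamma(\bm{Q}_1)-\Gamma(\bm{Q}_2))(\y-\y')$ is essentially bounded, and therefore zero. Since $\Gamma$ is strictly decreasing on $[0,\infty)$, we get $\bm{Q}_1=\bm{Q}_2$.

Now $e^{-MT}\le a(\x)/b(\y)\le e^{MT}$ a.e. By Fubini's theorem, $a,b\le M'$ a.e. for some $M'<\infty$.

\noindent\textbf{Step 2: An estimate that is uniform in the weight.}
Fix $t\in(0,T)$. For $g\in L^2_c$, write $v_1:=U_1(\cdot,0)g$ and $v_2:=U_2(\cdot,0)(ag)$. Given $\bm\xi\in\R^n$, let $\z$ be the extremal in \eqref{choice}.

By \eqref{shift}, the kernels $\kappa_1^{\z},\kappa_2^{\z}$ are equivalent, with scalings $a(\cdot+\z_0)$ and $b(\cdot+\z_T)$. Also by \eqref{shift}, the pair of solutions generated by the datum $e^{\theta_0}g(\cdot+\z_0)$ is $e^{\theta_s}v_i(s,\cdot+\z_s)$, $i=1,2$. The shifted models have the same bounds $M,M'$ as the original ones. Proposition \ref{prop:compare} therefore gives
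\begin{align}
|\langle e^{\bm\xi\cdot\x}v_2(t),\psi\rangle|\le C\,\|e^{\bm\xi\cdot\x}v_1(t)\|_{\cV}\,\|(1+\cH)\psi\|,\qquad\psi\in D(\cH),
\label{uniform}
\end{align}
with $C$ independent of $\bm\xi$ and $g$.

Use \eqref{uniform} with $\bm\xi=\bm0$ and Proposition \ref{prop:dense} with $\lambda=0$. They show that $v_1(t)\mapsto v_2(t)$ extends uniquely to a bounded linear operator $K$ from $\cV$ to the dual of $D(\cH)$. We claim that
\begin{align}
|\langle K\phi,e^{\bm\xi\cdot\x}\psi\rangle|\le C\,\|e^{\bm\xi\cdot\x}\phi\|_{\cV}\,\|(1+\cH)\psi\|\qquad\text{for all }\phi,\psi\in C_c^\infty,\ \bm\xi\in\R^n .
\label{Kbound}
\end{align}
To see this, take $\lambda=|\bm\xi|$ in Proposition \ref{prop:dense}, and choose a sequence of data $g$ along which $e^\Lambda v_1(t)\to e^\Lambda\phi$ in $\cV$. The functions $e^{-\Lambda}$ and $e^{\bm\xi\cdot\x-\Lambda}$ are bounded with bounded gradients, so multiplication by them is continuous on $\cV$. Hence $v_1(t)\to\phi$ and $e^{\bm\xi\cdot\x}v_1(t)\to e^{\bm\xi\cdot\x}\phi$ in $\cV$. Passing to the limit in \eqref{uniform} gives \eqref{Kbound}.

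\noindent\textbf{Step 3: $K$ commutes with multiplication.}
Extend $K$ complex-linearly and the pairing bilinearly. Then \eqref{Kbound} holds for complex $\phi,\psi$ with a larger $C$. For $\phi,\psi\in C_c^\infty$, the function
$$F(\bm\zeta):=\langle K(e^{-\bm\zeta\cdot\x}\phi),\,e^{\bm\zeta\cdot\x}\psi\rangle,\qquad\bm\zeta=\bm\xi+\mathrm i\bm\eta\in\mathbb C^n,$$
is entire. By \eqref{Kbound},
$$|F(\bm\xi+\mathrm i\bm\eta)|\le C\,\|e^{-\mathrm i\bm\eta\cdot\x}\phi\|_{\cV}\,\|(1+\cH)(e^{\mathrm i\bm\eta\cdot\x}\psi)\|\le C_{\phi,\psi}(1+|\bm\eta|)^3 .$$
By Liouville's theorem, $F$ is a polynomial. It is bounded on $\R^n$, so it is constant. Replacing $\psi$ by $e^{-\mathrm i\bm\eta\cdot\x}\psi$ in the identity $F(\mathrm i\bm\eta)=F(\bm0)$, we find
$$\langle K(e^{-\mathrm i\bm\eta\cdot\x}\phi),\psi\rangle=\langle K\phi,e^{-\mathrm i\bm\eta\cdot\x}\psi\rangle .$$
By Fourier inversion, $K(\chi\phi)=\chi K\phi$ as distributions for every $\chi\in C_c^\infty$. By density, this holds for all $\phi\in\cV$. In particular,
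\begin{align}
K(\chi\,v_1(t))=\chi\,v_2(t).
\label{mult}
\end{align}
Mollifying $\chi$ extends \eqref{mult} to $\chi\in C_c^1$.

\noindent\textbf{Step 4: Identifying $r$.}
On $(0,T)\times\R^n$, each $v_i$ is locally bounded and satisfies $\partial_sv_i-\Delta v_i=-q_iv_i$. By interior parabolic regularity \cite{LSU}, its time derivative and second spatial derivatives lie in $L^p_{\mathrm{loc}}$ for every $p<\infty$, and $v_i,\nabla v_i$ are continuous.

Fix a nonzero datum $g\ge0$, so that $v_1,v_2>0$. Let $\tilde v_1,\tilde v_2$ be the pair generated by any other $\tilde g\in L_c^2$. For $\chi\in C_c^\infty$, applying \eqref{mult} to each of the two pairs gives, at time $t$,
$$\chi\tilde v_1v_2=K(\chi\tilde v_1v_1)=\chi v_1\tilde v_2 .$$
Since $t$ was arbitrary, $h:=\tilde v_1/v_1=\tilde v_2/v_2$ on $(0,T)\times\R^n$.

For each $i$, the function $h$ is a ratio of two solutions of the $i$th equation. Hence
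$$\partial_sh-\Delta h=2\nabla\log v_i\cdot\nabla h\quad\text{a.e.},\qquad i=1,2.$$
Put $k:=v_2/v_1$. Subtracting the two equations gives $\nabla k\cdot\nabla h=0$, which holds everywhere by continuity.

Fix $t$ and $h_0\in C_c^\infty$. By Proposition \ref{prop:dense}, we can let $\tilde v_1(t)$ tend to $h_0v_1(t)$ in $\cV$. Then $\nabla h(t)\to\nabla h_0$ in $L^2_{\mathrm{loc}}$, so $\nabla k(t)\cdot\nabla h_0=0$. As $h_0$ is arbitrary, $k$ depends only on time. It is positive and locally absolutely continuous. Substituting $v_2=kv_1$ into the equation for $v_2$ yields $r_2-r_1=-\dot k/k$ a.e.\qed

\section{Proofs of Corollaries \ref{cor:drift} and \ref{cor:stab}}\label{app:cor}

\emph{Corollary \ref{cor:drift}.} By the formulas of Girsanov and It\^o, the law of the $i$th diffusion has density
$$\exp\left(\tfrac12\Phi_i(T,\x_T)-\tfrac12\Phi_i(0,\x_0)-\int_0^Tr_i(t,\x_t)\,\dd t\right),\qquad r_i:=\tfrac12\partial_t\Phi_i+\tfrac12\Delta\Phi_i+\tfrac14|\nabla\Phi_i|^2,$$
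with respect to the driftless diffusion with the same initial law. The $r_i$ are bounded, and equality of the joint laws makes their kernels equivalent. By Theorem \ref{thm:main}, $r_2-r_1$ depends only on time. So the two diffusions have the same conditional law given $(\x_0,\x_T)$, and hence the same law on path space. Their drifts then agree along almost every path. Since the marginal densities are positive and the drifts are continuous, they agree everywhere.\qed

\emph{Corollary \ref{cor:stab}.} Suppose that for each $k\ge1$, a pair $r_{1,k},r_{2,k}$ violates the claim with $\delta=1/k$. Along a subsequence, $r_{i,k}\to r_i$ weak-$*$ in $L^\infty$, and $|\iint(r_1-r_2)\chi|\ge\varepsilon$.

For fixed $\x,\y$, the $l$th moment of $\int_0^Tr_{i,k}(s,\z_s^{\x\y}+\bm\beta_s)\,\dd s$ is the integral of the $l$-fold tensor power of $r_{i,k}$ against a fixed $L^1$ function. This is because $\bm\beta$ has a joint density at distinct times in $(0,T)$. The tensor powers also converge weak-$*$, and the moments are bounded by $(MT)^l$. Expanding the exponential in \eqref{FK} shows that the kernels converge pointwise.

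The limit kernels thus satisfy \eqref{cross} at every point. Setting $\x'=\y'=\bm0$ shows that they are equivalent. By Theorem \ref{thm:main}, $\iint(r_1-r_2)\chi=0$, a contradiction.\qed

\section{Proof of Theorem \ref{thm:iso}}\label{app:iso}

We show that the kernel of an isotropic model is a rescaling of the Brownian kernel $\kappa^\flat$ with horizon $T^\flat$ and rate $r^\flat$.

Let $p^m_t$ and $\p^d_t$ be the costates of $m_t$ and $\bm d_t$. Choose $S(t,\x)$, quadratic in $\x$, with
$$\nabla S=\p^d_t+\frac{p^m_t}{m_t}(\x-\bm d_t).$$
For every $\x'$, the pair $(\bm d_t+m_t\x',\ \p^d_t+p^m_t\x')$ solves the same equations as $(\bm d_t,\p^d_t)$. This says that
$$\alpha_t\x+2\sigma_t^2\nabla S=\dot{\bm d}_t+\frac{\dot m_t}{m_t}(\x-\bm d_t),\qquad
\nabla\left(\partial_tS+\alpha_t\x\cdot\nabla S+\sigma_t^2|\nabla S|^2-\tfrac12\omega_t|\x|^2-\bm\ell_t\cdot\x\right)=\bm0 .$$
Since $\Delta S$ depends only on $t$, we can add a function of $t$ to $S$ so that
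$$\left(\partial_t+\alpha_t\x\cdot\nabla+\sigma_t^2\Delta\right)e^S=\left(\tfrac12\omega_t|\x|^2+\bm\ell_t\cdot\x\right)e^S .$$

Now weight the law of \eqref{SDE} by
$$\exp\left(S(T,\x_T)-S(0,\x_0)-\int_0^T\left(\tfrac12\omega_t|\x_t|^2+\bm\ell_t\cdot\x_t\right)\dd t\right).$$
By It\^o's formula, this is the Girsanov density that changes the drift to $\alpha_t\x+2\sigma_t^2\nabla S$. The change of measure is valid because both drifts are affine. Under the new law, $\bm X_t:=(\x_t-\bm d_t)/m_t$ satisfies $\dd\bm X_t=\sqrt2\,(\sigma_t/m_t)\,\dd\bm{w}_t$, and it has the same endpoints as $\x_t$. Passing to the clock $\tau$ in \eqref{normal} gives
$$e^{S(T,\y)-S(0,\x)}\,\kappa(0,\x,T,\y)=\kappa^\flat(0,\x,T^\flat,\y).$$

So two isotropic models have equivalent kernels if and only if $\kappa_1^\flat(0,\cdot,T_1^\flat,\cdot)$ and $\kappa_2^\flat(0,\cdot,T_2^\flat,\cdot)$ agree up to scalings. The Gaussian factors of these kernels have the coupling terms $\x\cdot\y/(2T_i^\flat)$. As in Step 1 of Appendix \ref{app:main}, agreement forces $T_1^\flat=T_2^\flat$. The result now follows from Theorem \ref{thm:main} with $\bm{Q}_1=\bm{Q}_2=\bm0$.\qed

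\section{Proof of Theorem \ref{thm:LTV}}\label{app:LTV}

\noindent\textbf{Step 1: Removing the scalings.}
By \eqref{FK}, $R$ is continuous, so \eqref{cross} holds everywhere. Let $\z$ be a nonzero extremal with $\z_0=\bm0$. By \eqref{onezero}, it has no other zero. Since the $r_i$ have compact support, \eqref{FK} and dominated convergence give $R(\x,\varrho\z_T)\to1$ as $\varrho\to\infty$, for every $\x$. Then \eqref{cross} shows that $R(\x,\y)$ does not depend on $\x$. The same limit with an extremal vanishing at time $T$ gives $R\equiv1$.

\noindent\textbf{Step 2: Probing with fast extremals.}
Fix $t\in(0,T)$. Suppose that an extremal satisfies
\begin{align}
\z_s=(s-t)^j\bm e+o(|s-t|^j)\quad\text{as }s\to t,\qquad\bm e\ne\bm0,\quad j\in\{1,2\}.
\label{order}
\end{align}
By \eqref{onezero}, $|\z_s|\ge c|s-t|^j$ on $[0,T]$ for some $c>0$. Given $\x$, take an extremal $\bar\z$ with $\bar\z_t=\x$, and set
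$$J_{i,\varrho}:=\int_0^Tr_i(s,\varrho\z_s+\bar\z_s+\bm\beta_s)\,\dd s .$$
Since $\varrho\z+\bar\z$ is an extremal, Step 1 gives $\E e^{-J_{1,\varrho}}=\E e^{-J_{2,\varrho}}$.

The integrand vanishes unless $\varrho|s-t|^j\le C(1+\sup|\bm\beta|)$. Hence $\varrho^{1/j}|J_{i,\varrho}|\le C(1+\sup|\bm\beta|)$, and this bound is square integrable. The substitution $s=t+\varrho^{-1/j}\tau$ shows that, almost surely,
$$\varrho^{1/j}J_{i,\varrho}\to\int_\R r_i(t,\x+\tau^j\bm e+\bm\beta_t)\,\dd\tau\quad\text{as }\varrho\to\infty .$$
The $J_{i,\varrho}$ are uniformly bounded, so $|1-e^{-J_{i,\varrho}}-J_{i,\varrho}|\le CJ_{i,\varrho}^2$. Define $f(\x):=\E\,(r_1-r_2)(t,\x+\bm\beta_t)$, a continuous function with Gaussian decay. By dominated convergence,
\begin{align}
\int_\R f(\x+\tau^j\bm e)\,\dd\tau=0\qquad\text{for all }\x\in\R^n .
\label{ray}
\end{align}

\noindent\textbf{Step 3: Inverting \eqref{ray}.}
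Suppose first that $\operatorname{rank}\bm{B}_t\ge2$. By \eqref{PMP}, we can achieve \eqref{order} with $j=1$ and any nonzero $\bm e$ in the range of $\bm{B}_t$. By \eqref{ray}, the Fourier transform of $f$ vanishes on $\bm e^\perp$. These hyperplanes cover $\R^n$, so $f=0$.

Suppose next that $\bm{B}_s$ has rank one near $t$, and write $\bm{B}_s\bm{B}_s^\top=\bm b_s\bm b_s^\top$ with $\bm b$ of class $C^1$. Assume that $\dot{\bm b}_t-\bm{A}_t\bm b_t$ is not parallel to $\bm b_t$. Take $\z_t=\bm0$, and take $\p_t\perp\bm b_t$ with $\p_t\cdot(\dot{\bm b}_t-\bm{A}_t\bm b_t)=1$. Then $\bm b_s\cdot\p_s=s-t+o(|s-t|)$, so \eqref{order} holds with $j=2$ and $\bm e=\bm b_t$. Integrating \eqref{ray} once more and using polar coordinates,
$$0=\iint_{\R^2}f\big(\x+(\tau_1^2+\tau_2^2)\bm e\big)\,\dd\tau_1\dd\tau_2=\pi\int_0^\infty f(\x+\tau\bm e)\,\dd\tau\qquad\text{for all }\x .$$
Differentiating in the direction $\bm e$ gives $f=0$ again.

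In both cases, $r_1(t,\cdot)=r_2(t,\cdot)$, because the characteristic function of the Gaussian vector $\bm\beta_t$ has no zeros.

Finally, one of the two cases occurs in every time interval. Otherwise, since $\bm{B}$ cannot vanish on an interval, there is a subinterval on which $\bm{B}$ has rank one and $\dot{\bm b}-\bm{A}\bm b$ is parallel to $\bm b$. There $\bm b_s$ is a scalar multiple of a single solution of $\dot\x=\bm{A}\x$. The controllability Gramian of that subinterval then has rank one, which contradicts $n\ge2$. So $r_1=r_2$ at a dense set of times, and at all times by continuity.\qed

\begin{thebibliography}{99}

\bibitem{TWH} A. M. H. Teter, W. Wang, and A. Halder, ``Schr\"odinger bridge with quadratic state cost is exactly solvable,'' arXiv:2406.00503, 2024.

\bibitem{TWSH} A. M. H. Teter, W. Wang, S. Shivakumar, and A. Halder, ``Markov kernels, distances and optimal control: A parable of linear quadratic non-Gaussian distribution steering,'' arXiv:2504.15753, 2025.

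\bibitem{CGP} Y. Chen, T. T. Georgiou, and M. Pavon, ``Stochastic control liaisons: Richard Sinkhorn meets Gaspard Monge on a Schr\"odinger bridge,'' \emph{SIAM Rev.}, vol. 63, pp. 249--313, 2021.

\bibitem{Leonard} C. L\'eonard, ``A survey of the Schr\"odinger problem and some of its connections with optimal transport,'' \emph{Discrete Contin. Dyn. Syst.}, vol. 34, pp. 1533--1574, 2014.

\bibitem{CaroRuiz} P. Caro and A. Ruiz, ``An inverse problem for data-driven prediction in quantum mechanics,'' \emph{J. Math. Phys.}, vol. 65, 2024.

\bibitem{AAC} E. Alberola, N. Aroua, and P. Caro, ``The initial-to-final inverse problem for the heat operator,'' arXiv:2608.17645, 2026.

\bibitem{StuartWolfram} A. M. Stuart and M.-T. Wolfram, ``Inverse optimal transport,'' \emph{SIAM J. Appl. Math.}, vol. 80, pp. 599--619, 2020.

\bibitem{LionsMalgrange} J.-L. Lions and B. Malgrange, ``Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques,'' \emph{Math. Scand.}, vol. 8, pp. 277--286, 1960.

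\bibitem{AgmonNirenberg} S. Agmon and L. Nirenberg, ``Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space,'' \emph{Comm. Pure Appl. Math.}, vol. 20, pp. 207--229, 1967.

\bibitem{EKPV} L. Escauriaza, C. E. Kenig, G. Ponce, and L. Vega, ``Hardy's uncertainty principle, convexity and Schr\"odinger evolutions,'' \emph{J. Eur. Math. Soc.}, vol. 10, pp. 883--907, 2008.

\bibitem{Bennewitz} C. Bennewitz, ``A proof of the local Borg--Marchenko theorem,'' \emph{Comm. Math. Phys.}, vol. 218, pp. 131--132, 2001.

\bibitem{Niederer} U. Niederer, ``The maximal kinematical invariance group of the harmonic oscillator,'' \emph{Helv. Phys. Acta}, vol. 46, pp. 191--200, 1973.

\bibitem{EnssWeder} V. Enss and R. Weder, ``The geometrical approach to multidimensional inverse scattering,'' \emph{J. Math. Phys.}, vol. 36, pp. 3902--3921, 1995.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}. Providence, RI: Amer. Math. Soc., 1968.

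\end{thebibliography}

\end{document}
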